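# Polynomial Decision Rules for Symmetric Disjoint Bilinear Optimization: A Classification by Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a disjoint bilinear problem over polytopes, linear decision rules give the same bound whichever variable block is dualized. We ask what happens when one block is lifted to polynomials of degree $p$ and the other to polynomials of degree $q$. For bilinear objectives over two origin-symmetric convex bodies, we determine the resulting bound on every instance, up to factors that depend only on $p$ and $q$. Exactly five inequivalent bounds occur. In this setting, decision rules of degree $p$ improve on quadratic rules by a factor of at most $p$, which is tight up to $O(\sqrt{\log p})$. The degrees $(4,2)$ come within a factor of two of the bound from the best enclosing ellipsoids, and no degrees $(p,q)$ improve on that bound by more than a factor $pq$. The degrees $(3,3)$ can be weaker than $(4,2)$ by a factor of order $\sqrt n$ in dimension $n$.

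**Key words:** bilinear optimization, polynomial decision rules, reformulation-linearization technique, factorization norms.

## 1. Introduction

We consider the disjoint bilinear problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ x^\top Qy, \tag{BO}$$

where $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$ are convex bodies. For polyhedral $\mathcal Y$, Zhen et al. (2022) dualize over $y$ and obtain a two-stage robust problem with uncertainty set $\mathcal X$. They prove that linear decision rules for this problem are equivalent to a reformulation-linearization technique (RLT) for (BO). If $\mathcal X$ is also polyhedral, dualizing over $x$ gives the same bound, in agreement with Bertsimas and de Ruiter (2016). They discuss liftings of each of the two sets, and they suggest deriving new RLT relaxations from quadratic decision rules.

Since $x$ and $y$ play interchangeable roles, the natural extension has two parameters: a degree $p$ for the decision rule in $x$, and a degree $q$ for the inequalities that describe $\mathcal Y$. This raises a question that, to our knowledge, has not been asked. *Which pairs $(p,q)$ give different bounds in high dimension, and what do these bounds compute?*

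The level $(1,1)$ is well understood. Leclère (2026) characterizes when it is exact for all objectives, using a theorem of Aubrun et al. (2021). For symmetric sets it computes a nuclear norm (Lami 2018). Polynomial and quadratic decision rules are developed by Bertsimas et al. (2011) and Xu and Hanasusanto (2025). Aubrun et al. (2022) prove convergence of a hierarchy that lifts one side, and Tawarmalani (2024) obtains finite hierarchies from rational functions. These results do not compare two fixed levels uniformly in the dimension. The work closest to ours is that of La Piana and Müller-Hermes (2025), who characterize the 2-summing and Hilbert factorization norms by positive maps through Lorentz cones. Their characterizations do not involve polynomial liftings.

We answer the question when $\mathcal X=-\mathcal X$ and $\mathcal Y=-\mathcal Y$. This covers boxes, ellipsoids and two-sided budget sets. The optimal value and all bounds are then nonpositive, and we compare them by ratios. Under this assumption, we make three contributions.

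1. We show that every level $(p,q)$ is equivalent to one of five explicit norms of $Q$, with constants that depend on neither the sets nor the dimensions (Theorem 1).

2. We locate the last change of class at $(4,2)$. On two Euclidean balls in $\mathbb R^n$, the level $(3,3)$ and every fixed level $(p,1)$ can lose a factor of order $\sqrt n$, whereas $(4,2)$ loses less than a factor of two. On every instance, further lifting gains at most a factor $2pq$ over $(4,2)$.

3. We show that rules of degree $p$ gain at most a factor $p$ over quadratic rules, and we construct rules that gain a factor of order $p/\sqrt{\log p}$ (Theorem 2).

In §2 we define the relaxations and state the classification. We prove its lower bounds in §3 and its upper bounds in §4. Consequences and examples follow in §5, and two technical proofs are given in the appendices.

**Notation.** A convex body is a compact convex set with nonempty interior. The columns of matrices $U$ and $V$ are $u_k$ and $v_k$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Q,\Gamma\rangle=\operatorname{tr}(Q^\top\Gamma)$. The cone of polynomials of degree at most $p$ that are nonnegative on $\mathcal X$ is $\mathcal P_p(\mathcal X)$. We use without further comment that a finite-dimensional convex cone contains the integral of any integrable function with values in it.

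## 2. Bilinear problems and polynomial decision rules

### 2.1. Relaxations of bidegree $(p,q)$

For $p,q\ge1$, let

$$\mathcal C_{p,q}=\Big\{\sum_k z_k(x)w_k(y)\ \Big|\ z_k\in\mathcal P_p(\mathcal X),\ w_k\in\mathcal P_q(\mathcal Y)\Big\},$$

where the sums are finite. For an objective $f$, define the lower bound

$$\mathrm{Lb}_{p,q}(f)=\sup\{\tau\mid f-\tau\in\mathcal C_{p,q}\}.$$

This is the dual form of the RLT that multiplies every valid inequality of degree $p$ in $x$ by every valid inequality of degree $q$ in $y$. For $q=1$ it is the bound from polynomial decision rules.

**Proposition 1.** *If $\mathcal Y=\{y\ge0\mid Ay\ge b\}$, then $\mathrm{Lb}_{p,1}(x^\top Qy)$ is the optimal value of*

$$\sup\ \{\tau\mid \tau\le b^\top z(x),\ \ A^\top z(x)\le Q^\top x,\ \ z(x)\ge0\quad\forall x\in\mathcal X\} \tag{RO}$$

*over polynomial rules $z$ of degree at most $p$.*

*Proof.* A feasible rule gives the certificate

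$$x^\top Qy-\tau=(b^\top z(x)-\tau)+z(x)^\top(Ay-b)+(Q^\top x-A^\top z(x))^\top y.$$

Conversely, by Farkas' lemma, each $w_k\in\mathcal P_1(\mathcal Y)$ is a nonnegative combination of $1$ and the entries of $Ay-b$ and $y$. Collecting terms and comparing coefficients in $y$ brings any certificate into the displayed form. □

For $q\ge2$, the inequalities $w_k(y)\ge0$ describe a polyhedron in the space of monomials of $y$. Dualizing over it gives a two-stage problem with wait-and-see variables $z_k$. Thus $\mathrm{Lb}_{p,q}$ is the best bound that rules of degree $p$ achieve over all such lifted descriptions of $\mathcal Y$.

### 2.2. Five reference bounds

**From now on, $\mathcal X=-\mathcal X$ and $\mathcal Y=-\mathcal Y$.** The optimal value of (BO) is then $-\mathrm{val}(Q)$, where $\mathrm{val}(Q)=\max_{\mathcal X\times\mathcal Y}x^\top Qy$. We write

$$R_{p,q}(Q)=-\mathrm{Lb}_{p,q}(x^\top Qy)=\inf\{\lambda\mid\lambda+x^\top Qy\in\mathcal C_{p,q}\},$$

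and call $R_{p,q}(Q)/\mathrm{val}(Q)\ge1$ the *gap*. The function $R_{p,q}$ is subadditive and positively homogeneous in $Q$, and it is nonincreasing in $p$ and $q$.

The columns of a matrix can be maximized over $\mathcal X$ jointly or separately:

$$J_{\mathcal X}(U)^2=\max_{x\in\mathcal X}\sum_k(u_k^\top x)^2,\qquad S_{\mathcal X}(U)^2=\sum_k\max_{x\in\mathcal X}(u_k^\top x)^2.$$

Taking infima over all factorizations $Q=UV^\top$, we define

$$\begin{aligned}
\nu(Q)&=\inf S_{\mathcal X}(U)S_{\mathcal Y}(V), &\qquad \pi_x(Q)&=\inf J_{\mathcal X}(U)S_{\mathcal Y}(V),\\
\pi_y(Q)&=\inf S_{\mathcal X}(U)J_{\mathcal Y}(V), & \gamma_2(Q)&=\inf J_{\mathcal X}(U)J_{\mathcal Y}(V).
\end{aligned}$$

These are the nuclear norm, the 2-summing norms of $Q$ and its transpose, and the Hilbert factorization norm (Tomczak-Jaegermann 1989). The last one is the best bound obtained by replacing both sets with enclosing centered ellipsoids. The fifth norm is

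$$\sigma(Q)=\inf\{\pi_x(Q_1)+\pi_y(Q_2)\mid Q=Q_1+Q_2\}.$$

We have $\nu\ge\max\{\pi_x,\pi_y\}$ and $\min\{\pi_x,\pi_y\}\ge\sigma\ge\gamma_2\ge\mathrm{val}$.

**Theorem 1.** *The following hold for all origin-symmetric convex bodies $\mathcal X,\mathcal Y$ and all $Q$.*

*(a) $R_{1,1}=\nu$.*

*(b) If $p\ge2$, then $\pi_x/p\le R_{p,1}\le\pi_x$. If $q\ge2$, then $\pi_y/q\le R_{1,q}\le\pi_y$.*

*(c) If $p,q\in\{2,3\}$, then $\sigma/207\le R_{p,q}\le\sigma$.*

*(d) If $\min\{p,q\}\ge2$ and $d=\max\{p,q\}\ge4$, then $\gamma_2/(pq)\le R_{p,q}\le c_d\,\gamma_2$. Here $c_d$ depends only on $d$, with $c_d\le59/32$ and $c_d=1+O(1/d)$.*

*No two of the five norms are equivalent with constants independent of the dimension.*

The classification is summarized below.

| | $q=1$ | $q\in\{2,3\}$ | $q\ge4$ |
|---|---|---|---|
| $p=1$ | $\nu$ | $\pi_y$ | $\pi_y$ |
| $p\in\{2,3\}$ | $\pi_x$ | $\sigma$ | $\gamma_2$ |
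| $p\ge4$ | $\pi_x$ | $\gamma_2$ | $\gamma_2$ |

Part (a) is known (Lami 2018, Proposition 2.25) and is included for completeness. The inequalities follow from Propositions 2–5, and the last assertion follows from Examples 1 and 2.

**Remark 1.** Linear terms, and hence centers other than the origin, cost at most a further factor of three. Let $f=c^\top x+e^\top y+x^\top Qy$, and put $\alpha=\max_{\mathcal X}c^\top x$ and $\beta=\max_{\mathcal Y}e^\top y$. Then

$$\max\{R_{p,q}(Q),\alpha,\beta\}\le-\mathrm{Lb}_{p,q}(f)\le R_{p,q}(Q)+\alpha+\beta.$$

For the first inequality, average a certificate with its image under $(x,y)\mapsto(-x,-y)$, or set $y=0$, or set $x=0$. For the second, add certificates.

**Remark 2.** Membership in $\mathcal P_p(\mathcal X)$ is hard to decide in general. Our lower bounds on $R_{p,q}$ apply a fortiori to tractable inner approximations, such as products of constraints or sum-of-squares multipliers in each block. They do not apply to nonpolynomial rules, or to certificates with squares that mix $x$ and $y$.

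## 3. Limitations of polynomial liftings

In §3.1 we extract a factorization of $Q$ from an arbitrary certificate. In §3.2 we obtain a stronger conclusion when both degrees are at most three.

### 3.1. Arbitrary degrees

The following lemma bounds the Fisher information of a polynomial family of distributions. It is a vector form of Bernstein's inequality, in the spirit of the polynomial method of Beals et al. (2001).

**Lemma 1.** *Let $h_1,\dots,h_K\in\mathcal P_p([-1,1])$ have constant sum $\lambda$. Then*

$$\sum_{k:\,h_k(0)>0}\frac{h_k'(0)^2}{h_k(0)}\le p^2\lambda.$$

*Proof.* By the Fejér–Riesz theorem, $h_k(\sin\varphi)=|a_k(e^{i\varphi})|^2$ for a complex polynomial $a_k$ of degree at most $p$. Put $F_k(\varphi)=e^{-ip\varphi}a_k(e^{2i\varphi})$. Then $F=(F_k)_k$ is a vector of trigonometric polynomials of degree at most $p$, and $\|F(\varphi)\|_2^2=\lambda$ for all $\varphi$.

Bernstein's inequality, applied to the inner product of $F$ with each unit vector, gives $\|F'(0)\|_2^2\le p^2\lambda$. Differentiating $|F_k(\varphi)|^2=h_k(\sin2\varphi)$ at zero gives $h_k'(0)^2\le h_k(0)|F_k'(0)|^2$. Summing over $k$ proves the claim. □

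**Proposition 2.** *For all $p,q\ge1$, we have*

$$\gamma_2\le pq\,R_{p,q},\qquad \pi_x\le p\,R_{p,1},\qquad \pi_y\le q\,R_{1,q},\qquad \nu\le R_{1,1}.$$

*Proof.* Suppose that $\lambda+x^\top Qy=\sum_kz_k(x)w_k(y)$ is a certificate of bidegree $(p,q)$. Comparing bilinear terms gives $Q=\sum_k\nabla z_k(0)\nabla w_k(0)^\top$. The origin is an interior point, so $z_k(0)=0$ implies $\nabla z_k(0)=0$, and likewise for $w_k$. Hence $Q=UV^\top$, where

$$u_k=\sqrt{\frac{w_k(0)}{z_k(0)}}\,\nabla z_k(0),\qquad v_k=\sqrt{\frac{z_k(0)}{w_k(0)}}\,\nabla w_k(0),$$

and $k$ ranges over the indices with $z_k(0)w_k(0)>0$.

Fix $x\in\mathcal X$. The polynomials $h_k(\theta)=z_k(\theta x)w_k(0)$ are nonnegative on $[-1,1]$ and sum to $\lambda$. Lemma 1 gives $\sum_k(u_k^\top x)^2\le p^2\lambda$, so $J_{\mathcal X}(U)\le p\sqrt\lambda$.

If $p=1$, then $|\nabla z_k(0)^\top x|\le z_k(0)$ on $\mathcal X$. In that case we also have $S_{\mathcal X}(U)^2\le\sum_kz_k(0)w_k(0)=\lambda$.

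The same bounds hold for $V$, with $q$ in place of $p$. Multiplying them yields the four inequalities. □

### 3.2. Degrees two and three

We next show that lifting both sides to degree three is, up to a constant, no better than splitting $Q$ and applying quadratic rules on opposite sides to the two parts.

**Proposition 3.** *We have $\sigma\le23R_{2,2}$ and $R_{2,2}\le9R_{3,3}$.*

*Proof.* The map $z\mapsto\frac89z(x/2)+\frac19z(-x)$ sends $\mathcal P_3(\mathcal X)$ into $\mathcal P_2(\mathcal X)$. It preserves constants and divides linear terms by three. Applying it in both blocks of a certificate proves the second inequality. We prove the first in four steps.

*Step 1: a dual matrix.* Since $\sigma$ is a norm, there is a matrix $\Gamma$ with $\langle Q,\Gamma\rangle=\sigma(Q)$ and $\langle Q',\Gamma\rangle\le\sigma(Q')$ for all $Q'$. Let $\|\cdot\|_{\mathcal Y}$ be the norm with unit ball $\mathcal Y$. Given any $U$, choose $v_k$ such that

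$$\max_{y\in\mathcal Y}v_k^\top y=\|\Gamma^\top u_k\|_{\mathcal Y},\qquad u_k^\top\Gamma v_k=\|\Gamma^\top u_k\|_{\mathcal Y}^2.$$

Taking $Q'=UV^\top$ and using $\sigma\le\pi_x$, we obtain

$$\sum_k\|\Gamma^\top u_k\|_{\mathcal Y}^2\le\max_{x\in\mathcal X}\sum_k(u_k^\top x)^2.$$

The domination theorem of Pietsch (1967) states that, if this holds for every finite family $(u_k)$, then some probability measure on $\mathcal X$ has a second-moment matrix $\Sigma_x$ with $\|\Gamma^\top u\|_{\mathcal Y}^2\le u^\top\Sigma_xu$ for all $u$. The same argument with $\pi_y$ gives a second-moment matrix $\Sigma_y$ on $\mathcal Y$. Using pseudoinverses, we can therefore write

$$\Gamma=K\Sigma_y^{1/2},\qquad\Gamma^\top=L\Sigma_x^{1/2}, \tag{1}$$

where $K$ and $L$ map the Euclidean unit ball into $\mathcal X$ and $\mathcal Y$, respectively.

*Step 2: splitting a nonnegative quadratic.* Let $z=z_0+c^\top x+x^\top Ax\in\mathcal P_2(\mathcal X)$, with $A$ symmetric and $z_0>0$. Put $\bar z=2z_0+\operatorname{tr}(A\Sigma_x)$. We claim that $A=P+E$ for symmetric matrices satisfying

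$$P\succeq\frac{cc^\top}{4z_0},\qquad\operatorname{tr}(P\Sigma_x)\le\bar z,\qquad K^\top EK\succeq-4z_0I,\qquad\|\Sigma_x^{1/2}EK\|_F^2\le8z_0\bar z. \tag{2}$$

Fix $x\in\mathcal X$. For a scalar $\alpha$ and a vector $h$, write $r=2(\alpha^2+\|h\|_2^2)$. If $r\le1$, then $|\alpha|+\|h\|_2\le1$, so $\alpha x+Kh\in\mathcal X$. By the S-lemma, there is a $\kappa\ge0$ with $z(\alpha x+Kh)\ge\kappa(1-r)$ for all $(\alpha,h)$. Evaluating at zero gives $\kappa\le z_0$. Hence $z(\alpha x+Kh)+z_0r\ge0$ everywhere.

Now replace $(\alpha,h)$ by $\theta(\alpha,h)$ and take the discriminant in $\theta$. With $A_0=A-cc^\top/(4z_0)$, this gives

$$(\alpha x+Kh)^\top A_0(\alpha x+Kh)+2z_0(\alpha^2+\|h\|_2^2)\ge0. \tag{3}$$

Setting $\alpha=0$ shows that $D=K^\top A_0K+4z_0I\succeq2z_0I$. Define

$$P=\frac{cc^\top}{4z_0}+A_0KD^{-1}K^\top A_0,\qquad E=A-P.$$

The first property in (2) is immediate. For the second, set $\alpha=1$ in (3), add $2z_0\|h\|_2^2$, and minimize over $h$. This gives $x^\top Ex\ge-2z_0$ on $\mathcal X$, and integration yields $\operatorname{tr}(P\Sigma_x)\le\bar z$.

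Finally, $K^\top E=4z_0D^{-1}K^\top A_0$. Since $D\succeq2z_0I$, it follows that

$$K^\top EK=4z_0(I-4z_0D^{-1})\succeq-4z_0I,\qquad\|K^\top Ex\|_2^2\le8z_0\,x^\top Px.$$

Integrating the last inequality completes the proof of (2).

*Step 3: an inequality for one product.* Let $w=w_0+e^\top y+y^\top By\in\mathcal P_2(\mathcal Y)$ with $w_0>0$. Define $\bar w$ and $B=P'+E'$ as in Step 2, using $L$ and $\Sigma_y$. Put $T(A,B)=\operatorname{tr}(A\Gamma B\Gamma^\top)$. By (1) and (2),

$$T(P,P')\ge\frac{(c^\top\Gamma e)^2}{16z_0w_0},\qquad T(P,E')\ge-4w_0\bar z,\qquad T(E,P')\ge-4z_0\bar w.$$

For instance, the middle inequality uses $\Gamma E'\Gamma^\top=\Sigma_x^{1/2}L^\top E'L\Sigma_x^{1/2}\succeq-4w_0\Sigma_x$. For the remaining term we use both factorizations in (1):

$$T(E,E')=\operatorname{tr}\big(\Sigma_x^{1/2}EK\cdot\Sigma_y^{1/2}E'L\big)\ge-8\sqrt{z_0\bar z\,w_0\bar w}\ge-4(z_0\bar w+w_0\bar z).$$

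Adding the four bounds and using $t^2/(16s)+36s\ge3|t|$ for $s>0$, we obtain

$$3|c^\top\Gamma e|\le T(A,B)+8(z_0\bar w+w_0\bar z)+36z_0w_0. \tag{4}$$

Adding small constants to $z$ and $w$ shows that (4) also holds when $z_0w_0=0$.

*Step 4: summation.* Consider a certificate of bidegree $(2,2)$ for $\lambda+x^\top Qy$. Comparing coefficients gives the following identities, where each sum runs over the products in the certificate:

$$\sum z_0w_0=\lambda,\quad\sum ce^\top=Q,\quad\sum w_0A=0,\quad\sum z_0B=0,\quad\sum A\otimes B=0.$$

Summing (4) therefore yields $3\sigma(Q)\le0+32\lambda+36\lambda$, so $\sigma(Q)\le23\lambda$. □

## 4. Construction of decision rules

We now turn factorizations of $Q$ into certificates. In §4.3 we show that the linear dependence on $p$ in Proposition 2 is essentially necessary.

### 4.1. Linear and quadratic rules

**Proposition 4.** *We have $R_{1,1}\le\nu$, $R_{2,1}\le\pi_x$, $R_{1,2}\le\pi_y$ and $R_{2,2}\le\sigma$.*

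*Proof.* Let $Q=UV^\top$, with zero columns removed. Put $\alpha_k=\max_{\mathcal X}u_k^\top x$ and $\beta_k=\max_{\mathcal Y}v_k^\top y$. Then

$$\sum_k\alpha_k\beta_k+x^\top Qy=\frac12\sum_k\sum_\pm(\alpha_k\pm u_k^\top x)(\beta_k\pm v_k^\top y).$$

The first inequality follows by Cauchy–Schwarz. For the second, rescale the factors so that $J_{\mathcal X}(U)^2=S_{\mathcal Y}(V)^2=\lambda$. Then

$$\lambda+x^\top Qy=\sum_k\sum_\pm\frac{(\beta_k\pm u_k^\top x)^2(\beta_k\pm v_k^\top y)}{4\beta_k}+\frac{\lambda-\|U^\top x\|_2^2}{2}\in\mathcal C_{2,1}.$$

The third inequality follows by exchanging the blocks, and the fourth by subadditivity. □

### 4.2. Quartic rules

We average over Gaussian projections, a device familiar from proofs of Grothendieck's inequality (Rietz 1974). Here we choose a nonnegative polynomial for which the average is exactly affine in $x^\top Qy$. Let $G$ denote a standard normal variable.

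**Lemma 2.** *Let $\phi\ge0$ be a polynomial on $\mathbb R$ of degree at most $p$ such that*

$$\mathbb E\,\phi(G)=\mathbb E\,G^2\phi(G)=1,\qquad\mu:=\mathbb E\,G\phi(G)>0.$$

*Then $R_{p,2}\le\gamma_2/\mu$.*

*Proof.* By homogeneity, it suffices to consider $Q=UV^\top$ with $J_{\mathcal X}(U)=J_{\mathcal Y}(V)=1$. For $(x,y)\in\mathcal X\times\mathcal Y$, put $\xi=U^\top x$, $\eta=V^\top y$ and $t=\xi^\top\eta=x^\top Qy$. Let $g$ be a standard normal vector and $g_0$ an independent standard normal scalar. Define

$$G=g^\top\xi+g_0\sqrt{1-\|\xi\|_2^2},\qquad z_g(x)=\mathbb E_{g_0}\phi(G).$$

Odd powers of $g_0$ have mean zero, so $z_g\in\mathcal P_p(\mathcal X)$ for every $g$.

The variable $G$ is standard normal, and $g^\top\eta=tG+G'$, where $G'$ is independent of $G$ with mean zero and variance $\|\eta\|_2^2-t^2$. Consequently,

$$\mathbb E_g\big[z_g(x)(1+g^\top\eta)^2\big]=1+2\mu t+t^2+(\|\eta\|_2^2-t^2).$$

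The terms in $t^2$ cancel, and therefore

$$2+2\mu\,x^\top Qy=\mathbb E_g\big[z_g(x)(1+g^\top V^\top y)^2\big]+\big(1-\|V^\top y\|_2^2\big)\in\mathcal C_{p,2}.\qquad\square$$

**Proposition 5.** *We have $R_{4,2}\le\frac{59}{32}\gamma_2$ and $R_{p,2}\le(1+O(1/p))\gamma_2$, where the implied constant is absolute.*

*Proof.* The polynomial $\psi(t)=(11+4t-t^2)^2=121+88t-6t^2-8t^3+t^4$ satisfies

$$\mathbb E\,\psi(G)=\mathbb E\,G^2\psi(G)=118,\qquad\mathbb E\,G\psi(G)=64.$$

Lemma 2 with $\phi=\psi/118$ gives the first bound. Appendix A constructs polynomials with $\mu=1-O(1/p)$, which gives the second. □

### 4.3. Dependence on the degree

**Theorem 2.** *Let $n$ be a power of two, let $\mathcal X=\mathcal Y$ be the unit $\ell_1$-ball in $\mathbb R^n$, and let $H\in\{\pm1\}^{n\times n}$ be a Hadamard matrix. Then*

$$\pi_x(H)\ge\gamma_2(H)\ge\sqrt n,\qquad\text{while}\qquad R_{p,1}(H)\le4\quad\text{for }p=2\big\lceil6\pi\sqrt{n\ln(2n)}\big\rceil.$$

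The proof is in Appendix B. Since $\sqrt n$ is of order $p/\sqrt{\log p}$, the lower bounds in Theorem 1(b) and, for fixed $q$, in Theorem 1(d) are tight up to $O(\sqrt{\log p})$.

## 5. Consequences and examples

### 5.1. The value of higher degrees

Propositions 2 and 5 give $R_{4,2}\le2pq\,R_{p,q}$ for all $p$ and $q$. Hence a family of symmetric instances has bounded gap at some fixed level if and only if it has bounded gap at level $(4,2)$. This happens if and only if $\gamma_2/\mathrm{val}$ is bounded on the family.

When $\mathcal Y$ has few facets, quadratic rules alone already come close.

**Corollary 1.** *For origin-symmetric convex bodies, $R_{2,1}\le p\,R_{p,1}$. If moreover $\mathcal Y=\{y\mid|a_i^\top y|\le1,\ i=1,\dots,m\}$, then*

$$R_{2,1}\le pq\sqrt{2+2\ln m}\;R_{p,q}\qquad\text{for all }p,q\ge1.$$

*Proof.* By Propositions 2 and 4, the first claim holds, and for the second it suffices to show that $\pi_x\le\sqrt{2+2\ln m}\,\gamma_2$. We use the Gaussian rounding argument of Nemirovski et al. (1999).

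Let $Q=UV^\top$ with $J_{\mathcal Y}(V)=1$, and let $W\succeq0$ satisfy $a_i^\top Wa_i\le1$ for all $i$. For $g\sim N(0,W)$,

$$\operatorname{tr}(VV^\top W)=\mathbb E\|V^\top g\|_2^2\le\mathbb E\max_i(a_i^\top g)^2\le\int_0^\infty\min\{1,me^{-t/2}\}\,dt=2+2\ln m.$$

Semidefinite duality gives weights $\mu_i\ge0$ with $\sum_i\mu_i\le2+2\ln m$ and $VV^\top\preceq\sum_i\mu_ia_ia_i^\top$. Thus $V=\tilde VC$, where $\tilde V$ has columns $\sqrt{\mu_i}\,a_i$ and $\|C\|_2\le1$. The factorization $Q=(UC^\top)\tilde V^\top$ satisfies $J_{\mathcal X}(UC^\top)\le J_{\mathcal X}(U)$ and $S_{\mathcal Y}(\tilde V)^2\le2+2\ln m$. □

### 5.2. Ellipsoids, boxes and budget sets

**Example 1 (two ellipsoids).** After a linear change of variables, both sets are Euclidean unit balls. Then $J$ is the spectral norm and $S$ is the Frobenius norm. Hence $\nu$ is the trace norm, $\pi_x=\pi_y=\sigma=\|Q\|_F$, and $\gamma_2=\|Q\|_2=\mathrm{val}(Q)$. For $Q=I_n$, Theorem 1 gives the following gaps.

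| Level | Gap |
|---|---|
| $(1,1)$ | $n$ |
| $(p,1)$ with $p\ge2$ | between $\sqrt n/p$ and $\sqrt n$ |
| $(2,2)$, $(2,3)$, $(3,2)$, $(3,3)$ | between $\sqrt n/207$ and $\sqrt n$ |
| $(4,2)$ | at most $59/32$ |
| $(p,2)$ with $p\to\infty$ | $1+O(1/p)$, uniformly in $n$ |

In particular, $\sigma$ and $\gamma_2$ are inequivalent. The problem itself is tractable, even with linear terms (see Burer and Anstreicher 2026), so these gaps are due entirely to the form of the relaxation. □

**Example 2 (the choice of side).** Let $\mathcal X$ be the Euclidean unit ball, $\mathcal Y=[-1,1]^n$ and $Q=I_n$, so that $\mathrm{val}(Q)=\sqrt n$. The factorization $U=V=I_n$ gives $\pi_x\le\sqrt n$.

Averaging over sign vectors shows that $J_{\mathcal Y}(V)\ge\|V\|_F$. Every factorization has $\|U\|_F\|V\|_F\ge\operatorname{tr}I_n=n$, so $\pi_y\ge n$. Thus quadratic rules in $x$ are exact, while rules of degree $q$ in $y$ have gap at least $\sqrt n/q$. The independence of the dualized side is therefore special to linear rules.

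This example and its transpose show that $\pi_x$ and $\pi_y$ are incomparable. Since $\nu\ge\max\{\pi_x,\pi_y\}$ and $\gamma_2\le\sigma\le\min\{\pi_x,\pi_y\}$, they separate all the remaining pairs in Theorem 1. □

**Example 3 (a budget set).** Let $\mathcal X=\{x\mid\|x\|_\infty\le1,\ \|x\|_1\le r\}$ for an integer $1\le r\le n$. Let $\mathcal Y=[-1,1]^n$ and $Q=I_n$, so that $\mathrm{val}(Q)=r$.

Averaging over sign vectors with $r$ nonzero entries gives $J_{\mathcal X}(U)\ge\sqrt{r/n}\,\|U\|_F$. As in Example 2, it follows that $\gamma_2\ge\sqrt{rn}$. Every level $(p,q)$ therefore has gap at least $\sqrt{n/r}/(pq)$, although the piecewise linear rule $z_j(x)=|x_j|$ is exact. □

## 6. Conclusion and future research

For origin-symmetric feasible sets, polynomial liftings of (BO) compute only five bounds, up to factors that depend on the degrees. Lifting one side reaches its final class at degree two. Lifting both sides reaches the ellipsoidal bound at $(4,2)$ and then stays in that class.

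Two questions remain open. We do not know whether the factor $pq$ is needed when both degrees grow. Moreover, our lower bounds rely on symmetry, and we have no corresponding classification for general convex bodies.

## Appendices

### A. Polynomials with $\mu=1-O(1/p)$

Let $N=\lfloor p/2\rfloor+2$, and let $t_1<\dots<t_N$ be the zeros of the monic Hermite polynomial $\mathrm{He}_N$. Gauss quadrature for the standard normal distribution has nodes $t_i$ and weights $N!/\mathrm{He}_N'(t_i)^2$, and it is exact up to degree $2N-1$. The polynomials

$$\phi_i(t)=\frac{(t_{i+1}-t_i)^2}{2\,N!}\left(\frac{\mathrm{He}_N(t)}{(t-t_i)(t-t_{i+1})}\right)^2$$

have degree $2N-4\le p$. For every quadratic $P$, the quadrature formula gives

$$\mathbb E\,P(G)\phi_i(G)=\tfrac12\big(P(t_i)+P(t_{i+1})\big).$$

The function $f=e^{-t^2/4}\mathrm{He}_N$ solves $f''+(N+\frac12-\frac{t^2}4)f=0$. By Sturm's comparison theorem, every closed subinterval of $[0,2]$ of length $\Delta=\pi/\sqrt{N-1/2}$ contains a zero.

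Take $p$ so large that $\Delta\le1/4$. Then each of $[0,1]$ and $[1,2]$ contains at least two zeros. Hence there are consecutive zeros $t_{i-1},t_i,t_{i+1}\in[0,2]$ with

$$t_{i-1}^2+t_i^2\le2\le t_i^2+t_{i+1}^2.$$

A convex combination $\phi$ of $\phi_{i-1}$ and $\phi_i$ therefore satisfies $\mathbb E\,\phi(G)=\mathbb E\,G^2\phi(G)=1$. Its first two moments are those of a probability distribution on these three nonnegative nodes, all within $\Delta$ of $t_i$. Thus $\mu>0$, and the variance satisfies $1-\mu^2\le\Delta^2=O(1/p)$. □

### B. Proof of Theorem 2

If $H=UV^\top$, then each row of $U$ has norm at most $J_{\mathcal X}(U)$, and similarly for $V$. The trace norm of $H$ is $n^{3/2}$, so

$$n^{3/2}\le\|U\|_F\|V\|_F\le n\,J_{\mathcal X}(U)J_{\mathcal Y}(V).$$

This proves $\gamma_2(H)\ge\sqrt n$.

Our decision rule is a polynomial version of the output distribution of the quantum gradient algorithm of Jordan (2005). Put $T=\pi\sqrt{n\ln(2n)}$, $m=\lceil6T\rceil$ and $E_m(t)=\sum_{j\le m}(it)^j/j!$. For $|t|\le T$, both $E_m(t)$ and $E_{m-1}(t)$ differ from $e^{it}$ by at most

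$$\epsilon=\frac{T^m}{m!}\le2^{-m}\le\frac1{100n}.$$

Let $\chi(\omega)=\prod_j\cos(\pi\omega_j/2)$ on $[-1,1]^n$, extended by zero. Then $\int\chi^2=1$ and $\int(\partial_j\chi)^2=\pi^2/4$. For $x\in\mathcal X$, define

$$g_x(\omega)=\chi(\omega)E_m(T\omega^\top x),\qquad z_\xi(x)=|\hat g_x(\xi)|^2,$$

where the hat denotes the unitary Fourier transform in $\omega$. Each $z_\xi$ is a nonnegative polynomial in $x$ of degree at most $2m=p$. The coefficients of $g_x$, as a polynomial in $x$, are compactly supported Lipschitz functions of $\omega$, so the integrals below converge. Note also that $|\omega^\top x|\le1$ on the support of $\chi$.

*The mean of the rule.* Since $E_m'=iE_{m-1}$, Plancherel's theorem gives

$$\int\xi\,z_\xi(x)\,d\xi=T\rho(x)\,x,\qquad\rho(x)=\int\chi(\omega)^2\operatorname{Re}\big(\overline{E_m}E_{m-1}\big)(T\omega^\top x)\,d\omega.$$

Here $\rho$ is a polynomial of degree at most $2m-1$, and $|\rho-1|\le3\epsilon$ on $\mathcal X$.

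*The cost of the rule.* Let $M(x)=T^{-1}\int\|H^\top\xi\|_\infty z_\xi(x)\,d\xi$, a polynomial of degree at most $p$. We claim that $M\le3$ on $\mathcal X$. Write $g_x=\chi e^{iT\omega^\top x}+r_x$, and note that the first term has Fourier transform $\hat\chi(\xi-Tx)$.

Let $Z$ be a random vector with density $|\hat\chi|^2$. Its coordinates are independent and symmetric, with variance $\pi^2/4$. Conditioning on their absolute values and using the maximal inequality for sums of random signs, we get

$$\mathbb E\|H^\top Z\|_\infty\le\sqrt{2\ln(2n)}\;\mathbb E\|Z\|_2\le T.$$

Since $\|H^\top x\|_\infty\le1$, it follows that

$$T^{-1}\int\|H^\top\xi\|_\infty|\hat\chi(\xi-Tx)|^2\,d\xi\le2.$$

The remainder satisfies $\|r_x\|_{L^2}\le\epsilon$ and $\|\nabla r_x\|_{L^2}\le\epsilon(\frac\pi2\sqrt n+T)\le2T\epsilon$. Using $\|H^\top\xi\|_\infty\le\sqrt n\|\xi\|_2$ and Cauchy–Schwarz, we obtain

$$T^{-1}\int\|H^\top\xi\|_\infty|\hat r_x(\xi)|^2\,d\xi\le2\sqrt n\,\epsilon^2.$$

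The triangle inequality in the weighted $L^2$ space now gives $M(x)\le(\sqrt2+0.02)^2<3$.

*The certificate.* Put $\delta_j(x)=(1-\rho(x))(H^\top x)_j$. These polynomials have degree at most $p$, and $|\delta_j|\le3\epsilon$ on $\mathcal X$. We have

$$\begin{aligned}
4+x^\top Hy={}&\frac1T\int z_\xi(x)\big(\|H^\top\xi\|_\infty+\xi^\top Hy\big)\,d\xi\\
&+\frac12\sum_j\sum_\pm\big(3\epsilon\pm\delta_j(x)\big)(1\pm y_j)+\big(4-3n\epsilon-M(x)\big).
\end{aligned}$$

Each of the three terms belongs to $\mathcal C_{p,1}$. Hence $R_{p,1}(H)\le4$. □
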